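# Single-Parameter Scaling of Extinctions on Stable Ecological Networks with Delocalized Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random matrix calculations have led to the conjecture that extinctions in large Lotka–Volterra communities depend only on the ratio of the mean to the standard deviation of the abundances. I show that such a law does not require a random matrix. The interaction matrix, self-regulation included, is assumed to have bounded norm and a uniformly positive definite symmetric part. It may be fixed or drawn from a sign-symmetric ensemble. Growth rates are independent, with bounded fourth moments. I give closed deterministic equations with four unknowns per species and prove that they have a solution. If an inverse participation ratio built from that solution vanishes for large communities, the solution gives the abundance distribution of all but a vanishing fraction of the species. For Gaussian growth rates with variances bounded below, the extinction probabilities of these species then lie on one explicit curve, which does not depend on the network. I verify the delocalization condition for Gaussian ensembles with diffuse variance profiles and for two families of deterministic networks, and I show that it cannot be omitted.

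---

**Introduction.** Universal laws of complex systems are often found first in random matrix ensembles, and later observed in individual systems whose couplings are not random. One then wants to know which property of the system takes the place of randomness.

Theoretical ecology has used random matrices since May [1]. Cavity and path-integral calculations predict truncated Gaussian abundances at stable equilibria [2]. This has been proved for symmetric, elliptic and sparse ensembles [3–5], always with matrices assembled from independent random entries. These theorems give no criterion for a given network, and they do not use its detailed structure to say which species are at risk.

Jacquod [6,7] computed the mean $\overline N$ and variance $\Sigma_N$ of the abundances in the Gaussian ensemble. He obtained the extinction probability $\frac12\mathrm{erfc}(\eta)$, with $\eta=\overline N/\sqrt{2\Sigma_N}$, when extinctions are rare. He conjectured that $\eta$ alone controls extinctions more generally, and his simulations collapse on one curve even when most species are extinct.

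In this paper I identify a property of an individual network that produces such a law: delocalization of its dressed linear response. Under this condition, in the positive definite regime and for independent growth rates, I determine the abundance distributions species by species. The matrix need not be random, symmetric or homogeneous, and no expansion in the interaction strength is made. Single-parameter scaling follows for Gaussian growth rates, and for equal growth rates in sign-symmetric ensembles. Proofs are in the Supplemental Information.

**Model and Methodology.** Consider

$$\dot N_i=N_i\Big(k_i-N_i-\sum_{j=1}^S A_{ij}N_j\Big),\qquad 1+A=B+\frac{\mu}{S}J, \tag{1}$$

where $J$ is the matrix of ones and the $k_i$ are independent. Throughout, for constants $c_0,C_0>0$ independent of $S$,

$$x\cdot Bx\ge c_0|x|^2\quad\text{for all }x\in\mathbb R^S,\qquad \|B\|\le C_0. \tag{2}$$

I treat two settings.

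* **(F) Fixed network.** $B$ is deterministic and includes any mean interaction, so $\mu=0$. The growth rates satisfy $\mathbb E(k_i-\mathbb Ek_i)^4\le C_0$.
* **(R) Sign-symmetric ensemble.** $B$ is random and independent of $k$, and $DBD$ has the law of $B$ for every diagonal sign matrix $D$. Also $0\le\mu\le C_0$ and $\mathbb Ek_i^4\le C_0$.

By Ref. [8], Eq. (2) implies that there is a unique $N^*\ge0$ with $(1+A)N^*\ge k$ and equality wherever $N_i^*>0$. It attracts every trajectory with positive initial abundances. Let $N_e$ be the number of its zero components.

I describe species $i$ by four deterministic numbers: a self-regulation $v_i>0$, a survival probability $p_i$, and the mean $m_i$ and width $s_i\ge0$ of a Gaussian field. With $Z$ an independent standard Gaussian, put

$$Y_i=k_i+m_i+s_iZ,\qquad \bar x_i=\mathbb E(Y_i)_+ .$$

Let $V,P,\Lambda$ be diagonal with entries $v_i,p_i,\lambda_i$, where $\lambda_i$ is given below, and define

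$$W=1-BV^{-1},\qquad T=(1-WP)^{-1}W,\qquad K=T\Lambda T^{\top}. \tag{3}$$

The inverse exists by Lemma S1. Formally, the dressed response $T=W+WPW+\cdots$ is a Neumann series in which each intermediate species is weighted by its survival probability. An *effective medium* is a solution of

$$\Pr(Y_i>0)\le p_i\le\Pr(Y_i\ge0),\qquad \mathbb ET_{ii}=0,\qquad s_i^2=\mathbb EK_{ii}, \tag{4a,b,c}$$

together with

$$\begin{aligned}
\text{(F):}\quad& m=W\bar x, & \lambda_i&=\operatorname{Var}(Y_i)_+-p_i^2s_i^2,\\
\text{(R):}\quad& m=-\tfrac{\mu}{S}JV^{-1}\bar x, & \lambda_i&=\mathbb E(Y_i)_+^2-p_i^2s_i^2 .
\end{aligned}\tag{4d}$$

Its accuracy is controlled by the inverse participation ratio

$$\varepsilon=\frac1S\,\mathbb E\sum_{i,j}\Big[T_{ij}^4+(K_{ij}-s_i^2\delta_{ij})^4\Big]. \tag{5}$$

For a fixed network this is $S^{-1}\sum_{i\ne j}(T_{ij}^4+K_{ij}^4)$, a number determined by the effective medium without reference to the true equilibrium.

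Several ingredients have earlier sources. Equation (4b) is a coherent potential condition [9], of the kind used in adaptive TAP theory [10]. The proof uses a memory-free iteration [11] to construct an approximate equilibrium, following the strategy of Refs. [3,12]. Sign symmetry was used to count surviving species in Ref. [13].

The closest rigorous work outside ecology is that of Dudeja, Lu and Sen [14]. They analyze memory-free iterations for randomly signed matrices with entries at most $S^{-1/2+o(1)}$ and nearly orthogonal rows of equal length; see also Ref. [15]. Reference [16] treats polynomial iterations on symmetric matrices through the limits of all their graph polynomials. Here the rows may be inequivalent and the matrix nonsymmetric, and only the single number (5) must vanish, at any rate. I replace diagram counting by second-order Poincaré inequalities [17] and a Ward identity.

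**Abundance Statistics.** Below, $c,C>0$ depend only on $c_0,C_0$. I call a medium *uniform* if its parameters do not depend on $i$.

**Proposition 1.** *In both settings an effective medium exists. Every effective medium satisfies $c_0\le v_i\le C_0^2/c_0$, $s_i\le C$ and $0\le\lambda_i\le C$. If the law of $(B,k)$ is invariant under a transitive group of permutations, a uniform medium exists.*

Abundances and invasion rates are both encoded in

$$y_i=v_iN_i^*+k_i-[(1+A)N^*]_i .$$

Indeed $N_i^*=(y_i)_+/v_i$, and $y_i$ is the invasion rate when species $i$ is extinct. Write $\mathcal W$ for the quadratic Wasserstein distance between laws.

**Theorem 2.** *Take a sequence of models in (F) or (R) satisfying (2), with $S\to\infty$, and effective media with $\varepsilon\to0$.*

*(i) The single-species laws satisfy*

$$\frac1S\sum_i\mathcal W^2\big((k_i,y_i),(k_i,Y_i)\big)\to0 .$$

*In particular, all but $o(S)$ abundances $N_i^*$ are asymptotically distributed as $(k_i+m_i+s_iZ)_+/v_i$.*

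*(ii) For deterministic 1-Lipschitz functions $f_i$, the average $S^{-1}\sum_i[f_i(y_i)-\mathbb Ef_i(Y_i)]$ tends to zero in $L^2$.*

*(iii) If also $\lim_{\beta\downarrow0}\limsup_S S^{-1}\sum_i\Pr(|Y_i|\le\beta)=0$, then*

$$\frac1S\sum_i|\Pr(N_i^*>0)-p_i|\to0,\qquad \frac{N_e}{S}-\frac1S\sum_i(1-p_i)\to0\ \text{ in probability}.$$

The extra condition in (iii) holds, for example, if the $k_i$ have uniformly bounded densities.

**Results and Discussion.** Let $w_n(\Delta)=\mathbb E(\Delta+Z)_+^n$ for $n=1,2$. Define a curve $\mathcal F$ parametrically by

$$\eta=\frac{w_1(\Delta)}{\sqrt{2[w_2(\Delta)-w_1(\Delta)^2]}},\qquad \mathcal F(\eta)=\tfrac12\operatorname{erfc}(\Delta/\sqrt2),\qquad\Delta\in\mathbb R. \tag{6}$$

It decreases from $\mathcal F(0)=1$ to $\mathcal F(\infty)=0$. In the ratios below, $0/0$ is read as $0$.

**Theorem 3 (single-parameter scaling).** *In Theorem 2, suppose either that the $k_i$ are Gaussian with variances bounded below, or that the setting is (R) with $k_i\equiv1$.*

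*(a) With $\eta_i=\mathbb EN_i^*/\sqrt{2\operatorname{Var}N_i^*}$,*

$$\frac1S\sum_i\big|\Pr(N_i^*=0)-\mathcal F(\eta_i)\big|\to0 .$$

*(b) Suppose the medium is uniform and the $k_i$ are identically distributed. Let $\overline N,\Sigma_N$ be the empirical mean and variance of all $S$ components of $N^*$. Then*

$$N_e/S-\mathcal F\big(\overline N/\sqrt{2\Sigma_N}\big)\to0\quad\text{in probability}.$$

*(c) In (R) with $k_i\equiv1$, suppose $\liminf S^{-1}\mathbb E\sum_{i\ne j}B_{ij}^2>0$. Then for some $\alpha>0$, with probability tending to one, $\alpha\le N_e/S\le1/2$.*

For large $\eta$ one has $\mathcal F(\eta)\sim\frac12\mathrm{erfc}(\eta)$, which is the formula of Ref. [6]. That formula never exceeds $1/2$ for $\eta\ge0$, whereas $\mathcal F$ does so for $\eta<[2(\pi-1)]^{-1/2}\approx0.48$. For the Gaussian ensemble, the curve is implicit in the cavity solution [2,4]. Theorem 3 shows that the same curve governs individual species on heterogeneous, deterministic networks. Part (c) shows that feasibility fails extensively while the equilibrium is still globally stable.

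The delocalization condition holds in quite different situations.

**Proposition 4.** *Assume (2).*

*(a) Let $B-1$ be centered Gaussian with independent pairs $(B_{ij},B_{ji})$, $i\le j$, and then condition on (2), with $c_0<1<C_0$. Suppose the entry variances are at most $\nu_{ij}=\nu_{ji}$, where $\sum_j\nu_{ij}\le C_0$ and $\nu=\max\nu_{ij}\to0$. Then every medium in (R) has $\varepsilon\le C\nu$. If a sample is used as a fixed network in (F), then $\varepsilon\to0$ in probability, uniformly over growth rates and media.*

*(b) In (F), let the links form a graph with girth tending to infinity, or a subgraph of a hypercube. If $\max_{i\ne j}|B_{ij}|\to0$, then every medium has $\varepsilon\to0$.*

*(c) In (F), let $S$ be an odd prime, let $\Omega_{ij}$ be the Legendre symbol of $i-j$, and let $B=1+\sigma\Omega/\sqrt S+\mu_0J/S$. For identically distributed $k_i$, a uniform medium exists and has $\varepsilon\le C/S$.*

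Case (a) contains the ensemble of Ref. [6], with variance $\sigma^2/S$ and pair correlation $\gamma$. For suitable $c_0,C_0$, the conditioning is asymptotically void when $\sigma\sqrt{2(1+\gamma)}<1$. For $S\equiv3\pmod4$, case (c) is a deterministic rock–paper–scissors community, and (2) holds for every fixed $\sigma$ and $\mu_0\ge0$.

Some delocalization is necessary.

**Proposition 5.** *Let deterministic matrices $B$ satisfy (2), with $S^{-1}\sum_{i\ne j}(B^{-1})_{ij}^4\not\to0$. There are growth rates allowed in (F) for which Theorem 2(i) fails for every choice of media.*

Weak individual links therefore do not suffice. Take $A=\frac12H\otimes R$, where $H$ is symmetric and orthogonal with entries $O(S^{-1/2})$, and $R$ is the planar rotation by $\pi/4$. All entries of $A$ are small. Yet $B^{-1}=(1-A)(1-A^2)^{-1}$ has an off-diagonal entry of modulus $4/17+o(1)$ in every row.

**Conclusion.** In the regime (2), with independent growth rates, delocalization of the dressed response is enough to make the field acting on almost every species Gaussian. Equations (4) then give its abundance distribution, and Gaussian growth rates lead to the scaling curve (6).

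The results allow $o(S)$ exceptional species and give no rate of convergence. They do not describe the fluctuations of $N_e$ or the stable phase beyond (2). I have not proved that the effective medium is unique; the theorems apply to any medium with $\varepsilon\to0$.

---

## Supplemental Information

### S1. The Ward identity

Put $\theta_j=p_j(1-p_j)$ and $L=(1-PW)V=V(1-P)+PB$.

**Lemma S1.** *Let $B$ satisfy (2), $v_j>0$ and $p_j\in[0,1]$. Then $L$ is invertible, $T=(V-B)L^{-1}$, and*

$$(L^{-1})_{ll}>0,\qquad c_0\le (BL^{-1})_{ll}/(L^{-1})_{ll}\le C_0^2/c_0 .$$

*If all $v_j\in[c_0,C_0^2/c_0]$, then $\|L^{-1}\|,\|T\|\le C$, and there is $c_1=c_1(c_0,C_0)\in(0,1)$ with*

$$\sum_j\frac{\theta_j+c_1}{v_j}\,T_{jl}^2\le\frac{1-c_1+(2p_l-1)T_{ll}}{v_l}, \tag{S1}$$

$$\sum_jT_{lj}^2\,(\theta_j+c_1)v_j\le[1-c_1+(2p_l-1)T_{ll}]\,v_l. \tag{S2}$$

*Proof.* Suppose $LN=u$. Set $n_j=v_j(1-p_j)+p_j$, $\pi_j=p_j/n_j$, $u'_j=u_j/n_j$ and $h=N-BN$. Then

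$$N_j=u_j'+\pi_jh_j,\qquad (BN)_j=u'_j-(1-\pi_j)h_j .$$

Hence $c_0|N|^2\le N\cdot BN\le|u'|^2+(1+C_0)|u'||N|$, so $|N|\le C|u'|$. This gives invertibility. Since $T=W(1-PW)^{-1}=(V-B)L^{-1}$, it also gives the norm bounds.

Now let $u=e_l$. For $j\ne l$ we have $N_j(BN)_j\le0$, so $c_0|N|^2\le N_l(BN)_l$. The last two factors have the same sign, and $(LN)_l=1$ makes them positive. The ratio bounds follow from $N_l\le|N|$ and $(BN)_l\le C_0|N|$.

Let $a=Te_l$. Then $VN=Pa+e_l$ and $BN=VN-a$, which gives the Ward identity

$$N\cdot BN+\sum_j\frac{\theta_ja_j^2}{v_j}=\frac{1+(2p_l-1)a_l}{v_l}.$$

Since $1=|LN|\le C|N|$ and $|a|\le C|N|$, we have $N\cdot BN\ge c(1+|a|^2)$. This proves (S1). Replacing $B$ by $B^\top$ replaces $T$ by $VT^\top V^{-1}$, which gives (S2). ∎

The vector $y$ satisfies

$$y=k+[1-(1+A)V^{-1}]\,y_+ . \tag{S3}$$

If $y'$ solves (S3) with $k'$ in place of $k$, then

$$|y-y'|\le C|k-k'|. \tag{S4}$$

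To see this, put $N'=V^{-1}y'_+$, so that $(1+A)N'-k'=y'_-$. Since $(N^*-N')\cdot(y_--y'_-)\le0$, Eq. (2) gives $c_0|N^*-N'|\le|k-k'|$. Then (S3) gives (S4).

### S2. Existence of the effective medium

In (F), let $d_j=1$ and $b_j=\bar x_j$. In (R), let $d_j$ be an independent uniform sign and $b_j=0$. Define

$$\psi_j(a)=d_j(k_j+m_j+d_ja)_+-b_j-p_ja .$$

Primes on $\psi_j$, and later on $\phi_j$, denote derivatives in $a$. At $a=s_jZ$, Eq. (4a) and Gaussian integration by parts give

$$\mathbb E\psi_j=0,\quad\mathbb E\psi_j^2=\lambda_j;\qquad \mathbb E\psi_j'=0,\quad\mathbb E\psi_j'^2=\theta_j\quad\text{if }s_j>0. \tag{S5}$$

*Bounds.* Assume (4a,b,d) and, instead of (4c), only $s_l^2\le1+\mathbb EK_{ll}$. Equation (4b) reads $v_l=\mathbb E(BL^{-1})_{ll}/\mathbb E(L^{-1})_{ll}$, so Lemma S1 bounds $v_l$.

In (F), the Gaussian Poincaré inequality conditional on $k_j$ gives $\lambda_j\le\theta_js_j^2+\operatorname{Var}k_j$. In (R), $m_j\le0$ and

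$$\lambda_j=\theta_js_j^2+\mathbb E[(k_j+m_j)(Y_j)_+]. \tag{S6}$$

In both cases $0\le\lambda_j\le\theta_js_j^2+C(1+s_j)$. Put $q=\max_js_j^2/v_j$. Averaging (S2) gives

$$\mathbb EK_{ll}\le(1-c_1)v_lq+C(1+\sqrt q).$$

Hence $q\le C$. It follows that $s_l,\lambda_l,\mathbb EK_{ll}\le C_*$ for some $C_*=C_*(c_0,C_0)$.

*Existence.* Fix $\tau\in(0,1)$. Given $(\pi,s^2)\in[0,1]^S\times[\tau,2+C_*]^S$, put $\Pi=\operatorname{diag}\pi$ and

$$H=(1-\Pi+\Pi B)^{-1},\qquad v_l=\frac{\mathbb E(BH)_{ll}}{\mathbb EH_{ll}},\qquad p_l=\frac{\pi_lv_l}{1-\pi_l+\pi_lv_l}.$$

Lemma S1, applied with $(V,P)=(1,\Pi)$, gives $v_l\in[c_0,C_0^2/c_0]$. Moreover $L=\operatorname{diag}(n_l)H^{-1}$, so (4b) holds.

The equation for $m$ has the form

$$m-(1-\bar BV^{-1})\,\bar x(m)=0,$$

with $\bar B=B$ in (F) and $\bar B=V+\mu J/S$ in (R). The Jacobian of the left side is $1-(1-\bar BV^{-1})\tilde P$, where $\tilde p_l=\Pr(Y_l>0)$. Its inverse is uniformly bounded, by Lemma S1 for $\bar B$ and the identity $(1-WP)^{-1}=1+TP$. By Hadamard's global inverse function theorem, there is a unique solution $m$. It is continuous in $(\pi,s^2)$ and, at fixed $S$, bounded uniformly in $\tau$.

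Compute $\lambda\ge0$ using $\tilde p$, and update

$$\pi_l\mapsto\frac{\tilde p_l}{v_l(1-\tilde p_l)+\tilde p_l},\qquad s_l^2\mapsto\min(2+C_*,\ \tau+\mathbb EK_{ll}).$$

Brouwer's theorem gives a fixed point. There $\tilde p=p$, and the bounds above show that the cutoff is inactive. A subsequential limit as $\tau\to0$ solves (4), with (4a) following from weak convergence of $Y_l$.

The map commutes with every permutation preserving the law of $(B,k)$. For a transitive group it can therefore be restricted to constant vectors. This proves Proposition 1. ∎

### S3. Reduction to a smooth iteration

In (R), write $B=DB_0D$, where $B_0$ has the law of $B$ and $D=\operatorname{diag}(d_j)$ is independent of it. Let $\varepsilon(B_0)$ be (5) without the expectation, so that $\varepsilon(B_0)\to0$ in probability.

It suffices to prove Theorem 2(i,ii) conditionally on $B_0$, for every deterministic sequence with $\varepsilon(B_0)\to0$. Indeed, $\mathcal W^2$ is convex under mixing, and the conditional errors are bounded because $|N^*|\le|k|/c_0$ and $|m_j|\le C$ in (R).

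Through Section S5, $W,T,K$ are the deterministic matrices built from $B_0$. In (F), take $B_0=B$ and $D=1$.

Let $\omega_j\in\mathbb R^3$ be independent standard Gaussian vectors. Represent $k_j=\mathbb Ek_j+q_j(\omega_{j1})$ with $q_j$ nondecreasing, and in (R) take $d_j=\operatorname{sign}\omega_{j2}$. By Helly's selection theorem and the fourth-moment bound, the functions $q_j$ form a precompact family in Gaussian $L^2$.

**Lemma S2.** *For $0<\delta<c_1$ there are smooth functions $\phi_j(a,\omega_j)$ whose values at the origin and derivatives of orders one to three are bounded uniformly in $j$ and $S$. At $a=s_jZ$ they satisfy*

$$\mathbb E\phi_j=\mathbb E\phi_j'=0,\qquad\mathbb E\phi_j^2=\lambda_j,\qquad\mathbb E\phi_j'^2\le\theta_j+\delta,\qquad\mathbb E(\phi_j-\psi_j)^2\le\delta .$$

*Proof.* The functions $f_j(z,\omega_{j1},\omega_{j2})=\psi_j(s_jz)$ are precompact for the Gaussian norm $[\mathbb Ef^2+\mathbb E(\partial_zf)^2]^{1/2}$. To check this, pass to a subsequence along which $q_j,s_j,p_j$ converge and $\mathbb Ek_j+m_j$ converges in $[-\infty,\infty]$. The limit $+\infty$ occurs only in (F), where $b_j$ removes the diverging constant. So $f_j$ converges in $L^2$. The derivative is $s_j$ times the difference between an indicator and $p_j$. It tends to zero if $s_j\to0$, and converges almost everywhere otherwise.

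Given $\beta>0$, we may therefore choose $\tilde f_j$ within $\beta^2$ of $f_j$ from a finite set of smooth compactly supported functions. If $s_j\ge\beta$, start from $\tilde f_j(a/s_j,\cdot)$. By (S5), its mean and mean derivative are $O(\beta)$, and its mean squared derivative is $\theta_j+O(\beta)$. If $s_j<\beta$, start from $\mathbb E_Z\tilde f_j(Z,\cdot)$, which does not depend on $a$. Either function is within $O(\beta)$ of $\psi_j$ in $L^2$.

Subtract an affine function of $a$ to make the mean and mean derivative vanish. If the second moment exceeds $\lambda_j$, scale the function down. Otherwise add a multiple of $\omega_{j3}$ to reach $\lambda_j$. The total change in $L^2$ is $O(\sqrt\beta)$, so a small $\beta$ suffices. ∎

Fix $\delta$, and suppress the argument $\omega$. With an independent standard Gaussian $g^0\in\mathbb R^S$, define for $t\ge1$

$$\xi^0=\Lambda^{1/2}g^0,\qquad a^t=T\xi^{t-1},\qquad\xi^t_j=\phi_j(a_j^t)-\mathbb E\phi_j(a_j^t),\qquad F^t=\operatorname{diag}\phi_j'(a^t_j). \tag{S7}$$

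The vectors $a^t$ and $\xi^t$ are centered. They and the diagonal of $F^t$ are Lipschitz functions of $g=(g^0,\omega)$, uniformly in $S$. In particular, their covariance matrices have bounded operator norm.

### S4. Gaussian statistics of the iterates

In this section and the next, the constants implicit in $O$, $o$, $\lesssim$ and "bounded" may depend on $\delta$ and $t$, while $C$ does not. All matrices considered have bounded operator norm.

Write $X\simeq X'$ if $\|X-X'\|_F^2=o(S)$. This relation is preserved under multiplication by bounded matrices. Call $X$ *delocalized* if $\mathbb E\sum_{ij}X_{ij}^4=o(S)$. Since rows have bounded length, this is equivalent to

$$\sum_i\mathbb E\max_jX_{ij}^2=o(S).$$

By assumption, $T$ and $K-\operatorname{diag}(s_j^2)$ are delocalized. I prove by induction

$$(\mathrm H_t):\qquad\operatorname{Cov}a^r\simeq K\quad\text{and}\quad\mathbb EF^r\simeq0\qquad(1\le r\le t).$$

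The statement $(\mathrm H_0)$ is empty.

**Lemma S3.** *Assume $(\mathrm H_t)$. Let $X$ be deterministic and delocalized, and let $F_1,\dots,F_n\in\{F^1,\dots,F^t\}$, with $n$ fixed. Then $M=XF_1TF_2T\cdots F_nT$ is delocalized.*

*Proof.* Use induction on $n$, the case $n=0$ being trivial. Write $M=M^{\alpha-}F_\alpha M^{\alpha+}$. The prefixes $M^{\alpha-}$ are delocalized by induction. The Lipschitz property of $F_\alpha$ gives

$$|\nabla M_{ij}|^2\lesssim\Gamma_{ij}:=\sum_{\alpha,l}(M^{\alpha-}_{il}M^{\alpha+}_{lj})^2 .$$

Here $\sum_j\Gamma_{ij}\lesssim1$ and $\Gamma_{ij}\lesssim\sum_\alpha\max_l(M_{il}^{\alpha-})^2$. The Poincaré inequality, applied to $f$ and to $(f-\mathbb Ef)^2$, implies

$$\mathbb E(f-\mathbb Ef)^4\le C\,\mathbb E|\nabla f|^4. \tag{S8}$$

So $M-\mathbb EM$ is delocalized.

Next, $\mathbb EM=XR$ with $R=\mathbb E[F_1M^{1+}]$. We have

$$\|R\|_F^2=\sum_j\mathbb E\big[(F_1)_{jj}(M^{1+}R^\top)_{jj}\big].$$

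The same gradient estimate, now using the delocalized prefixes of $M^{1+}$, shows that $\sum_j\operatorname{Var}(M^{1+}R^\top)_{jj}=o(S)$. The expectations thus factor up to a total error $o(S)$. Since $\mathbb EF_1\simeq0$, we get $R\simeq0$. ∎

Call $U=X\xi^r$ a *field* if $X$ is deterministic and delocalized and $0\le r\le t$. Hats denote centered Gaussian vectors with the same joint covariance as the given fields, independent of $\omega$.

**Lemma S4.** *Assume $(\mathrm H_t)$ and let $U,U'$ be fields. There are $\rho_i\ge0$ with $\sum_i\rho_i^2=o(S)$ such that $\mathbb E|\partial_{\omega_l}U_i|^2\le\rho_i^2$ for all $i,l$. Moreover, for all $i,j$ and every $C^2$ function $h$ with $\|\nabla^2h(z)\|\lesssim1+|z|$,*

$$|\mathbb Eh(U_i,U_j',\omega_i,\omega_j)-\mathbb Eh(\hat U_i,\hat U_j',\omega_i,\omega_j)|\lesssim\rho_i+\rho_j .$$

*Proof.* For $1\le n\le r$, let $M^n=XF^rT\cdots F^{n+1}T$, with $M^r=X$. Let $E^n_l$ be the Jacobian of $(a_l^n,\omega_l)$ with respect to $g$. The chain rule gives

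$$\partial_{\omega_l}U_i=\sum_{n=1}^rM^n_{il}\,\partial_\omega\phi_l(a_l^n),\qquad\nabla^2U_i=\sum_{n=1}^r\sum_lM^n_{il}\,(E_l^n)^\top\nabla^2\phi_l(a_l^n)\,E_l^n .$$

Since $\sum_l|E_l^nw|^2\lesssim|w|^2$, both norms are $\lesssim\sum_n\max_l|M^n_{il}|$. By Lemma S3, we can choose $\rho_i$ bounding their root mean squares, for both $U$ and $U'$, with $\sum\rho_i^2=o(S)$.

The rest is the argument of Ref. [17]. Let $\zeta=(U_i,U'_j,\omega_i,\omega_j)$, let $g'$ be an independent copy of $g$, and set

$$\Xi_{\alpha\beta}=\int_0^1\nabla\zeta_\alpha(g)\cdot\mathbb E_{g'}(\nabla\zeta_\beta)\big(ug+\sqrt{1-u^2}\,g'\big)\,du .$$

Gaussian integration by parts gives $\mathbb E[\zeta_\beta f(\zeta)]=\sum_\alpha\mathbb E[\Xi_{\alpha\beta}\,\partial_\alpha f(\zeta)]$. In particular $\mathbb E\Xi=\operatorname{Cov}\zeta$. The Poincaré inequality and the Hessian bound give $\operatorname{Var}\Xi_{\alpha\beta}\lesssim\rho_i^2+\rho_j^2$.

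Let $\hat\zeta$ be an independent copy of $(\hat U_i,\hat U'_j,\omega_i,\omega_j)$. Its covariance differs from that of $\zeta$ only in entries such as $\operatorname{Cov}(U_i,\omega_l)=\mathbb E\partial_{\omega_l}U_i$, which are $O(\rho_i+\rho_j)$. With $\zeta_u=\sqrt u\,\zeta+\sqrt{1-u}\,\hat\zeta$,

$$\frac{d}{du}\mathbb Eh(\zeta_u)=\frac12\sum_{\alpha,\beta}\mathbb E\big[\partial_{\alpha\beta}h(\zeta_u)\,(\Xi-\operatorname{Cov}\hat\zeta)_{\alpha\beta}\big].$$

The Cauchy–Schwarz inequality finishes the proof. ∎

I also need a fact about exactly Gaussian variables. Let $j\ne l$, and let $z,z'$ be centered and jointly Gaussian with covariance $\varrho$, independent of $\omega$. Differentiating in $\varrho$ at fixed variances gives

$$\operatorname{Cov}(\phi_j(z),\phi_l(z'))=\varrho\,\mathbb E\phi_j'(z)\,\mathbb E\phi_l'(z')+O(\varrho^2),\qquad\operatorname{Cov}(\phi'_j(z),\phi'_l(z'))=O(|\varrho|). \tag{S9}$$

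**Lemma S5.** *Under $(\mathrm H_t)$, for $1\le r,n\le t$,*

$$\operatorname{Cov}(\xi^r,\xi^n)\simeq\hat G:=\operatorname{Cov}(\phi(\hat a^r),\phi(\hat a^n)).$$

*Proof.* Let $X$ be the difference of the two sides. Lemma S4 gives $|X_{ij}|\lesssim\rho_i+\rho_j$. Therefore

$$\sum_{ij} X_{ij}^4\lesssim\sum_{ij} X_{ij}^2(\rho_i^2+\rho_j^2)=o(S).$$

The error matrix is thus delocalized, so $U=X\xi^n$ is itself a field. Now

$$\|X\|_F^2=\sum_j\mathbb E[\phi_j(a_j^r)U_j]-\sum_{j,l}X_{jl}\hat G_{jl}.$$

Put $\beta_j=\mathbb E\phi_j'(\hat a_j^r)$. By $(\mathrm H_t)$, $|\operatorname{Var}a_j^r-s_j^2|$ tends to zero on average over $j$. Lemma S2 then gives $\sum_j\beta_j^2=o(S)$.

By Lemma S4 and Gaussian integration by parts, the first sum equals $\sum_j\beta_j\operatorname{Cov}(a_j^r,U_j)+o(S)=o(S)$. By (S9), the modulus of the second is $\lesssim\sum_j(|\beta_j|+\max_l|X_{jl}|)=o(S)$. ∎

*Induction step.* For $t\ge1$, Lemma S5 gives $\operatorname{Cov}\xi^t\simeq\operatorname{Cov}\phi(\hat a^t)$. By (S9), the squared off-diagonal entries of the latter matrix sum to

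$$O\Big(\sum_j\beta_j^2+\sum_{j\ne l}(\operatorname{Cov}a^t)_{jl}^4\Big)=o(S).$$

Its diagonal entries approach $\lambda_j$ on average, by Lemma S2. So $\operatorname{Cov}\xi^t\simeq\Lambda$, which holds exactly for $t=0$. Thus $\operatorname{Cov}a^{t+1}\simeq K$. Lemma S4, applied to the field $a^{t+1}$ with $h=\phi_j'$, then gives $\mathbb EF^{t+1}\simeq0$. Hence $(\mathrm H_t)$ holds for every $t$.

### S5. From the iteration to the equilibrium

**Lemma S6.** $\limsup_S S^{-1}\mathbb E|a^{t+1}-a^t|^2\le C(1-c_1)^t$.

*Proof.* I first record a continuity property. If two centered Gaussian vectors in $\mathbb R^{2S}$ have covariances $G\simeq G'$, then the covariances of their images under $(\phi,\phi)$ also satisfy $\simeq$. Indeed, the Powers–Størmer inequality [18] states that $\|G^{1/2}-G'^{1/2}\|_F^2\le\operatorname{tr}|G-G'|$. This is $o(S)$, so the vectors can be coupled at mean square distance $o(S)$. One concludes with $\|\operatorname{Cov}(U,U')\|_F^2\le\|\operatorname{Cov}U'\|\,\mathbb E|U|^2$.

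Put $G^t=\operatorname{Cov}(a^{t+1},a^t)$ and $Q^t=\operatorname{Cov}(a^{t+1}-a^t)$. I claim that $G^t\simeq(G^t)^\top$. For $t=1$ this follows from $\operatorname{Cov}(\xi^1,\xi^0)=(\mathbb EF^1)T\Lambda\simeq0$.

Assume the claim for $t$. Let $u,w$ be independent centered Gaussian vectors, independent of $\omega$, with the covariances of $(a^{t+1}+a^t)/2$ and $(a^{t+1}-a^t)/2$. The covariance of $(u+w,u-w)$ is then $\simeq$ that of $(a^{t+1},a^t)$. By Lemma S5 and the continuity property, the covariance of $(\xi^{t+1},\xi^t)$ is $\simeq$ that of $(\phi(u+w),\phi(u-w))$. The symmetry $w\to-w$ proves the claim for $t+1$.

The vector $\phi(u+w)-\phi(u-w)$ is odd in $w$. Apply the Poincaré inequality in $w$ to each linear combination of its components. Since $4\operatorname{Cov}w=Q^t$, this gives, as quadratic forms,

$$\operatorname{Cov}[\phi(u+w)-\phi(u-w)]\le\Theta\circ Q^t,\qquad\Theta_{jl}=\mathbb E[\phi_j'(u_j+w_j)\,\phi_l'(u_l+w_l)],$$

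where $\circ$ is the entrywise product.

We have $\operatorname{Cov}(u+w)\simeq K$. So the off-diagonal part of this covariance is delocalized, and $\sum_j[\mathbb E\phi_j'(u_j+w_j)]^2=o(S)$. By (S9), the off-diagonal part of $\Theta\circ Q^t$ is therefore $\simeq0$. By Lemma S2, $\Theta_{ll}\le\theta_l+c_1$ up to errors with sum $o(S)$. Multiplying by $T$ and $T^\top$ gives

$$Q^{t+1}_{jj}\le\sum_lT_{jl}^2(\theta_l+c_1)Q^t_{ll}+\epsilon_j,\qquad\sum_j|\epsilon_j|=o(S).$$

Set $\ell_t=\sum_j(\theta_j+c_1)Q^t_{jj}/v_j$. Since $\sum_l|T_{ll}|=o(S)$, the Ward inequality (S1) gives $\ell_{t+1}\le(1-c_1)\ell_t+o(S)$. Finally, $\ell_1\le C\operatorname{tr}K+o(S)\le CS+o(S)$. ∎

*Proof of Theorem 2.* Fix $t$, and put $a=a^t$, $y'=k+m+Da$ and $x=y'_+$.

*Step 1: the law of $y'_j$.* Let $\tilde a_j$ be $a_j$ with $\omega_j$ resampled. It has the law of $a_j$ and is independent of $\omega_j$. By the Poincaré inequality and Lemma S4, $\mathbb E(a_j-\tilde a_j)^2\le2\rho_j^2$.

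The $a_j$ are uniformly sub-Gaussian. Lemma S4, applied to characteristic functions, therefore shows that $\mathcal W(a_j,s_jZ)\to0$ whenever $\rho_j+|\operatorname{Var}a_j-s_j^2|\to0$. Coupling $\tilde a_j$ optimally gives standard Gaussians $Z_j$, each independent of its own $\omega_j$, with

$$\sum_j\mathbb E(a_j-s_jZ_j)^2=o(S). \tag{S10}$$

Since $d_jZ_j$ is standard Gaussian and independent of $k_j$, statement (i) holds with $y'$ in place of $y$.

*Step 2: self-averaging.* Approximate the $q_j$ in $L^2$ by finitely many Lipschitz functions, and the sign function by a Lipschitz function bounded by one. As $a_j$ has bounded fourth moment, this changes each $y_j'$ arbitrarily little in $L^2$. After this replacement, the squared gradient of $S^{-1}\sum_jf_j(y'_j)$ is $O((S+|a|^2)/S^2)$. The Poincaré inequality and Step 1 then give (ii) for $y'$.

*Step 3: $y'$ almost solves (S3).* By (S10) and Lemma S2, $\mathbb E|\xi^t-\psi(a)|^2\le C\delta S+o(S)$. With Lemma S6, this gives

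$$a=T\psi(a)+z,\qquad\mathbb E|z|^2\le CS[\delta+(1-c_1)^t]+o(S).$$

Insert $\psi(a)=Dx-b-Pa$ and multiply by $1-WP$:

$$a=W(Dx-b)+(1-WP)z .$$

In (F), $m=Wb$. So $y'$ solves (S3) with $k'=k+(1-WP)z$.

In (R), $DWD=1-BV^{-1}$. So $y'$ solves (S3) with

$$k'=k+D(1-WP)z+\tfrac\mu SJV^{-1}(x-\bar x).$$

By Step 2, the last term has mean square norm $o(S)$.

In both cases (S4) yields

$$\limsup_S\frac1S\mathbb E|y-y'|^2\le C[\delta+(1-c_1)^t].$$

Letting $t\to\infty$ and $\delta\to0$ proves (i) and (ii). For (iii), recall that $N_i^*>0$ exactly when $y_i>0$. Bound this indicator above and below by Lipschitz functions that agree with it outside $[-\beta,\beta]$. Apply (i) and (ii), and let $\beta\to0$. ∎

### S6. The scaling law

Let $w_0=\Pr(\Delta+Z>0)$. Then $w_1'=w_0$ and $w_2'=2w_1$, and the Cauchy–Schwarz inequality gives $w_1^2<w_0w_2$. So $w_1^2/w_2$ increases strictly from $0$ to $1$, and (6) defines a continuous decreasing function. As $\Delta\to\infty$, one has $\sqrt2\,\eta=\Delta+O(\Delta e^{-\Delta^2/2})$, which gives the stated asymptotics.

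*Equal growth rates.* Consider (R) with $k_i\equiv1$. Put $u=1+m_i\le1$, which does not depend on $i$. By (S6), $\lambda_j=\theta_js_j^2+u\bar x_j$.

If $u\le0$, then (S2) and (4c) force $s=0$. This gives $\bar x=0$ and $m=0$, a contradiction. So $u>0$ and $u\le\bar x_j\le u+s_j$. Now (S2) gives $\max s_j^2\le Cu(u+\max s_j)$, hence $s_j\le Cu$. Equation (4d) gives $1-u\le Cu$. Thus

$$c\le u\le1,\qquad p_j\ge\tfrac12+c,\qquad\lambda_j\ge u^2\ge c. \tag{S11}$$

*Proof of Theorem 3.* Under either hypothesis, $Y_i$ is Gaussian with some mean $u_i$ and standard deviation $\varsigma_i\le C$, and $\max(u_i,\varsigma_i)$ is bounded below. So the condition in Theorem 2(iii) holds.

Consider any sequence of such Gaussians $Y$, with parameters $(u,\varsigma)$, and random variables $y$ with $\mathcal W(y,Y)\to0$. Put $\eta=\mathbb Ey_+/\sqrt{2\operatorname{Var}y_+}$. I claim that

$$\Pr(y\le0)-\mathcal F(\eta)\to0. \tag{S12}$$

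Pass to a subsequence with $u/\varsigma\to\Delta\in[-\infty,\infty]$.

* If $\Delta$ is finite, then $\varsigma$ is bounded below. The probability and the first two moments of $y_+/\varsigma$ converge to those in (6).
* If $\Delta=+\infty$, then $y/u\to1$ in $L^2$. So $\eta\to\infty$ and $\Pr(y\le0)\to0$.
* If $\Delta=-\infty$, then $\Pr(y>0)\to0$. The bound $(\mathbb Ey_+)^2\le\Pr(y>0)\,\mathbb Ey_+^2$ gives $\eta\to0$.

This proves (S12). Since the factor $v_i$ cancels in $\eta_i$, Theorem 2(i) gives (a).

For (b), subtract the common mean of the $Y_i$ and pass to a subsequence along which their variance converges. Theorem 2(ii) gives weak convergence in probability of the empirical law of the shifted $y_i$. Theorem 2(i) gives uniform integrability of their squares. The empirical law of the $y_i$ is therefore at vanishing $\mathcal W$-distance from the law of $Y_1$, in probability, and (S12) applies to it.

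For (c), the upper bound follows from (S11) and Theorem 2(iii). For the lower bound, $W=(1-WP)T$ gives

$$\sum_is_i^2\ge c\,\mathbb E\|T\|_F^2\ge c\,\mathbb E\|W\|_F^2\ge c\,\mathbb E\sum_{i\ne j}B_{ij}^2 .$$

Since $s_i\le C$, a positive fraction of the $s_i$ are bounded below. As $u\le1$, the corresponding $1-p_i$ are bounded below as well. ∎

### S7. Delocalized and localized networks

*Proof of Proposition 4(a).* The set (2) is convex and invariant under sign conjugation. A standard Gaussian conditioned on a convex set satisfies the Poincaré inequality, hence (S8), and Gaussian concentration for Lipschitz functions, with dimension-free constants [19].

Sign symmetry and (4b,c) give $\mathbb ET=0$ and $\mathbb EK=\operatorname{diag}(s_i^2)$. At fixed $(v,p,\lambda)$,

$$dT=-(1+TP)\,dB\,L^{-1}.$$

So $dT$ and $dK$ are sums of terms $X\,dB\,X'$ and their transposes, with $\|X\|,\|X'\|\le C$. In standard Gaussian coordinates, the $(i,j)$ entry of such a term has squared gradient at most

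$$\Gamma_{ij}=2\sum_{l,n}\nu_{ln}X_{il}^2X_{nj}'^2 .$$

Here $\Gamma_{ij}\le C\nu$ and $\sum_{ij}\Gamma_{ij}\le CS$. Inequality (S8) gives $\varepsilon\le C\nu$.

For the second claim, fix any $(v,p,\lambda)$ within the bounds of Proposition 1, and put $\Psi=S^{-1}\sum_{i\ne j}(T_{ij}^4+K_{ij}^4)$. The off-diagonal means still vanish, so $\mathbb E\Psi\le C\nu$. Also, $\Psi$ is $C\sqrt{\nu/S}$-Lipschitz in the Gaussian coordinates. For fixed $\beta>0$ and large $S$, it follows that

$$\Pr(\Psi>\beta)\le e^{-c\beta^2S/\nu}.$$

As a function of $(v,p,\lambda)$, $\Psi$ is $C$-Lipschitz in the maximum norm. A union bound over a net of $(C/\beta)^{3S}$ points gives $\sup\Psi\to0$ in probability. In (F), $\varepsilon=\Psi$. ∎

*Proof of 4(b).* The spectrum of $L^\top L$ lies in $[c,C]$, and $L^{-1}=(L^\top L)^{-1}L^\top$. So $T$ and $K$ can be approximated in operator norm, to any fixed accuracy, by polynomials of a fixed degree $r$ in $B$, $B^\top$ and bounded diagonal matrices.

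Fix $i\ne j$. If the girth exceeds $2r$, deleting at most one link removes every path of length at most $r$ between them. On the hypercube, delete all links in one coordinate direction in which $i$ and $j$ differ. In either case the deleted links form a matching, so $B$ changes by $o(1)$ in operator norm. After deletion, the $(i,j)$ entries of the polynomials vanish. The off-diagonal entries of $T$ and $K$ therefore tend to zero uniformly. Since rows have bounded length, $\varepsilon\to0$. ∎

*Proof of 4(c).* Cyclic symmetry gives a uniform medium. We have $\Omega^\top=\pm\Omega$, $\Omega J=J\Omega=0$ and $\Omega\Omega^\top=S\cdot1-J$. The span of $1,\Omega,J$ is therefore an algebra closed under transposition, and it contains $T$ and $K$. In each row of a matrix in this span, each off-diagonal value occurs at least $(S-1)/2$ times. Bounded norm then forces these values to be $O(S^{-1/2})$. ∎

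*Proof of Proposition 5.* Let $\zeta_i$ be independent uniform signs, and let $\mathbf 1$ be the vector of ones. Take $k=nB\mathbf 1+\zeta$ with $n>\sqrt S/c_0$. Then $N^*=n\mathbf 1+B^{-1}\zeta$ is positive, and $y_i=v_iN_i^*$.

Conditionally on $k_i$, the variable $y_i/v_i$ is a constant plus

$$R_i=\sum_{j\ne i}(B^{-1})_{ij}\,\zeta_j,$$

whereas $Y_i$ is Gaussian. The variable $k_i$ takes two equally likely values at distance two, and $v_i\in[c,C]$. So Theorem 2(i) would make all but $o(S)$ of the $R_i$ asymptotically Gaussian. The $R_i$ are centered and uniformly sub-Gaussian, so their fourth cumulants would tend to zero on average. These cumulants equal $-2\sum_{j\ne i}(B^{-1})_{ij}^4$, which contradicts the hypothesis. ∎
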